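\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\def\cov{{\rm cov}}
\def\var{{\rm var}}
\def\pr{{\rm pr}}
\def\id{{\rm id}}
\def\Tan{{\rm Tan}}
\def\dist{{\rm dist}}
\def\law{{\rm law}}
\def\mkF{\mathfrak{F}}
\def\DT{\mathcal{D}}
\def\BB{\mathbb{B}}
\def\RR{\mathbb{R}}
\def\inv{^{-1}}
\def\dd{\,{\rm d}}
\def\avg{\frac1n\sum_{i=1}^n}

\begin{document}

\title{Wasserstein Covariance for Random Densities on Multivariate Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Wasserstein covariance of Petersen and M\"uller measures the dependence between random densities through the optimal transport maps that start at their Wasserstein means. For densities on the line it can be estimated at the parametric rate, and the corresponding theory for densities on $\RR^d$ was left open. We show that the parametric rate does not carry over. If the densities are supported in a ball and uniformly bounded, the sample Wasserstein covariance from $n$ subjects with fully observed densities converges at the rate $n^{-1/4}$ in every dimension, without any regularity of the transport maps. When the bound on the densities is large enough, this is the minimax rate for $d\ge3$, and the minimax rate up to a logarithmic factor for $d=2$, even though the Wasserstein variances remain estimable at the rate $n^{-1/2}$. In an unbiased warping model in which the transport maps, including those between the means, are uniformly bi-Lipschitz, we recover the parametric rate and prove asymptotic normality. The influence function then contains a term that is absent on the line. The upper bound and the limit theorem allow for errors from preliminary density estimation.
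\end{abstract}

\section{Introduction}
\label{sec: intro}

When each subject in a study contributes several probability distributions, one of the first questions is how strongly they vary together. Petersen \& M\"uller (2019) answered it with the Wasserstein covariance. Each random density is represented by the optimal transport map from its Wasserstein mean, two such maps are aligned by the optimal transport between the two means, and their expected inner product is taken. For densities on the line, all of these operations are linear in the quantile functions. This gives an estimator that converges at the rate $n^{-1/2}$ in the number $n$ of subjects and is asymptotically normal, as long as the densities are estimated accurately enough. The univariate theory has since been extended to canonical correlation (Zhou et al., 2021) and to sparsely sampled distributions (Peng et al., 2026; arXiv:2612.35086).

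Images, spatial intensities and joint distributions of several biomarkers are densities on multivariate domains. Petersen \& M\"uller (2019, Section 5) observed that their definition extends to such data while their asymptotic theory does not, and posed the extension as an open problem. Subsequent theory for multivariate domains has concentrated on the mean (Agueh \& Carlier, 2011). Le Gouic et al.\ (2023) obtained the parametric rate for the sample mean when the transport potentials are $\alpha$-strongly convex and $\beta$-smooth with $\beta-\alpha<1$. Carlier et al.\ (2024) obtained the rate $n^{-1/30}$ under conditions on the densities alone. Central limit theorems are available for Gaussian families and regularized means (Agueh \& Carlier, 2017; Kroshnin et al., 2021; Carlier et al., 2021). Covariances have also been developed for objects in metric spaces and on manifolds (Dubey \& M\"uller, 2020; Soto et al., 2026). We know of no rate of convergence, lower bound or limit distribution for the covariance of Petersen and M\"uller on a multivariate domain.

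Our main result is that this covariance is harder to estimate on multivariate domains than on the line, by an amount that we determine. Over densities on a ball in $\RR^d$ that are bounded by a large enough constant, the minimax rate is $n^{-1/4}$ for every $d\ge3$, and $n^{-1/4}$ up to a logarithmic factor for $d=2$. The sample Wasserstein covariance attains the rate $n^{-1/4}$. The loss occurs with fully observed densities, so it is unrelated to the curse of dimensionality in density estimation. It is also specific to the off-diagonal entries of the covariance matrix, since the variances can be estimated at the parametric rate over the same class.

The source of the difficulty is the transport between the two means. A sample of size $n$ may leave the position of a mass of order $n^{-1/2}$ in one mean undetermined. On its own, such a mass would contribute only $n^{-1/2}$ to the covariance. We construct means for which the optimal transport compensates for it by shifting the rest of the distribution along a channel of length $n^{1/4}$, which multiplies the effect by that length. Shortcuts across the channel are excluded by an argument modelled on Whitney's (1935) example of a function that is not constant on a connected set of critical points.

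We also identify a setting in which the univariate conclusions survive. In an unbiased warping model with bi-Lipschitz transport maps, the sample Wasserstein covariance matrix has the same rate as on the line, including the contribution of density estimation, and it is asymptotically normal when that contribution is negligible. In contrast to the univariate case, the estimation of the means affects the limit. An example shows that ignoring this can misstate the standard error by an arbitrarily large factor. All proofs are in the Appendix.

\section{Wasserstein Covariance on Multivariate Domains}
\label{sec: wcov}

\subsection{The Wasserstein Metric and Optimal Maps}

Let $\BB$ be the closed unit ball of $\RR^d$, let $\DT$ be the class of probability densities that vanish outside $\BB$, and let $\DT_M$ consist of those that are bounded by $M$. We identify a density with its measure, and write $T_\#f$ for the distribution of $T(X)$ when $X\sim f$. The Wasserstein distance is given by
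\[
d_W^2(f,g)=\min\left\{E(|X-Y|^2):X\sim f,\ Y\sim g\right\}.
\]
For $f,g\in\DT$ the minimum is attained only by $Y=T(X)$, where $T$ is the unique gradient of a convex function with $T_\#f=g$ (Brenier, 1991). We call $T$ the optimal map from $f$ to $g$. Its inverse exists almost everywhere and is the optimal map from $g$ to $f$.

\subsection{Wasserstein Means and the Covariance Matrix}

Let $\mkF=(\mkF_1,\ldots,\mkF_p)$ be a vector of random densities. Our basic requirement is the following.
\begin{assumption}
\label{asm: bdd}
Almost surely, $\mkF_j\in\DT_M$ $(j=1,\ldots,p)$.
\end{assumption}
\noindent
The Wasserstein mean $f_{\oplus,j}$ minimizes $E\{d_W^2(\mkF_j,\cdot)\}$ over all probability measures on $\RR^d$, and the minimum is the Wasserstein variance $\var_\oplus(\mkF_j)$. Under Assumption~\ref{asm: bdd} the mean is unique and belongs to $\DT_M$. The mean of finitely many elements of $\DT$ is unique and belongs to $\DT$. For these facts see Agueh \& Carlier (2011), Kim \& Pass (2017) and Panaretos \& Zemel (2020).

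Let $T_j$ be the optimal map from $f_{\oplus,j}$ to $\mkF_j$, let $V_j=T_j-\id$, and let $R_{jk}$ be the optimal map from $f_{\oplus,j}$ to $f_{\oplus,k}$. Write $\langle\cdot,\cdot\rangle_j$ for the inner product of $L^2(f_{\oplus,j};\RR^d)$. Petersen \& M\"uller (2019) move $T_k$ to the base point $f_{\oplus,j}$ by replacing it with $T_k\circ R_{jk}-R_{jk}+\id$. The resulting Wasserstein covariance matrix has entries
\begin{equation}
\label{eq: wcov}
(\Sigma_\oplus)_{jk}=\cov_\oplus(\mkF_j,\mkF_k)=E\left(\langle V_j,V_k\circ R_{jk}\rangle_j\right),
\end{equation}
and we use this formula unchanged for every $d$. It is symmetric in $j$ and $k$, satisfies the Cauchy--Schwarz inequality, and equals $\var_\oplus(\mkF_j)$ when $j=k$. It vanishes for independent components, because $E(V_j)=0$. For a continuously indexed family $\mathcal F(y)$, the covariance kernel is $\Sigma_\oplus(y,z)=\cov_\oplus\{\mathcal F(y),\mathcal F(z)\}$ $(0\le y,z\le1)$.

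\section{Estimation of the Wasserstein Covariance}
\label{sec: est}

\subsection{Density Estimation}

Let $(f_{i1},\ldots,f_{ip})$ $(i=1,\ldots,n)$ be independent copies of $\mkF$. Usually $f_{ij}$ is available only through an estimate $\hat f_{ij}$, computed from at least $N=N(n)$ observations.
\begin{assumption}
\label{asm: dens}
The estimates $\hat f_{ij}$ belong to $\DT$, and $E\{d_W^2(\hat f_{ij},f_{ij})\}\le b_N^2$ for all $i$ and $j$, where $0\le b_N\le2$.
\end{assumption}
\noindent
The estimates need not be bounded, and their errors may be dependent. Fully observed densities correspond to $b_N=0$. For independent observations and $d\ge5$, a slightly smoothed empirical distribution gives $b_N=O(N^{-1/d})$ (Fournier \& Guillin, 2015).

\subsection{The Minimax Rate}
\label{ss: minimax}

Let $\hat f_{\oplus,j}$ be the Wasserstein mean of $\hat f_{1j},\ldots,\hat f_{nj}$. Let $\id+\hat V_{ij}$ be the optimal map from $\hat f_{\oplus,j}$ to $\hat f_{ij}$, and $\hat R_{jk}$ the optimal map from $\hat f_{\oplus,j}$ to $\hat f_{\oplus,k}$. The sample Wasserstein covariance matrix is defined by
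\begin{equation}
\label{eq: est}
(\hat\Sigma_\oplus)_{jk}=\avg\int\hat V_{ij}(x)\cdot\hat V_{ik}\{\hat R_{jk}(x)\}\,\hat f_{\oplus,j}(x)\dd x .
\end{equation}
For $d=1$ this is the estimator of Petersen \& M\"uller (2019).

\begin{theorem}
\label{thm: upper}
Suppose Assumptions~\ref{asm: bdd} and~\ref{asm: dens} hold. There is a constant $C$, depending only on $d$ and $M$, such that for all $n\ge2$ and all $j,k$,
\[
E\left[\{(\hat\Sigma_\oplus)_{jk}-(\Sigma_\oplus)_{jk}\}^2\right]\le C\left(n^{-1/2}+b_N^{2/3}\right).
\]
For $j=k$ the right-hand side can be replaced by $C(n\inv+b_N^{4/3})$.
\end{theorem}

Nothing is assumed about the shape of the supports, and all of the maps in \eqref{eq: wcov} and \eqref{eq: est} may be discontinuous. Since $C$ does not depend on $p$, the result extends to continuously indexed densities.

\begin{corollary}
\label{cor: kernel}
Let $\mkF_j=\mathcal F\{(j-1)/(p-1)\}$, where $\mathcal F(y)\in\DT_M$ almost surely for each $y$ and the kernel $\Sigma_\oplus$ is Lipschitz. Under Assumption~\ref{asm: dens}, the bilinear interpolant of \eqref{eq: est} satisfies
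\[
\int_0^1\int_0^1\{\hat\Sigma_\oplus(y,z)-\Sigma_\oplus(y,z)\}^2\dd y\dd z=O_p\left(n^{-1/2}+b_N^{2/3}+p^{-2}\right).
\]
\end{corollary}

The next result shows that no estimator improves on the exponent of $n$ in Theorem~\ref{thm: upper}. Put $r_n=n^{-1/4}$ if $d\ge3$, and $r_n=n^{-1/4}(\log n)^{-5}$ if $d=2$.

\begin{theorem}
\label{thm: lower}
Let $d\ge2$. There are positive constants $M_0$, $n_0$ and $c$, depending only on $d$, such that for $M\ge M_0$ and $n\ge n_0$,
\[
\inf_{\hat\theta}\,\sup\,\pr\left\{|\hat\theta-\cov_\oplus(\mkF_1,\mkF_2)|\ge c\,r_n\right\}\ge1/4 .
\]
The infimum is over all estimators based on the fully observed pairs $(f_{i1},f_{i2})$ $(i=1,\ldots,n)$, and the supremum is over all distributions of $(\mkF_1,\mkF_2)$ that satisfy Assumption~\ref{asm: bdd}.
\end{theorem}

Thus, for $d\ge3$, $M\ge M_0$ and fully observed densities, the minimax root mean squared error is of exact order $n^{-1/4}$, and \eqref{eq: est} attains it. The proof uses two distributions that have the same positive Wasserstein variances and the same marginal distribution of $\mkF_2$. The lower bound therefore persists when these are known, and it also applies to the Wasserstein correlation.

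\subsection{Asymptotic Normality for Regular Transport Maps}
\label{ss: clt}

Write $q(x)=|x|^2/2$ and fix $0<\alpha\le\beta<\infty$. Call a function $\phi$ on $\RR^d$ regular if $\phi-\alpha q$ and $\beta q-\phi$ are convex. The gradient of a regular function is bi-Lipschitz.

\begin{assumption}
\label{asm: reg}
For each $j$, $T_j=\nabla\phi_j$ for a random regular function $\phi_j$ with $E\{\nabla\phi_j(x)\}=x$ for all $x\in\RR^d$. Each $R_{jk}$ is the gradient of a regular function.
\end{assumption}
\noindent
The first part is the usual model of unbiased random warping of a template (Panaretos \& Zemel, 2020; Chewi et al., 2020). The ratio $\beta/\alpha$ is unrestricted, and the densities need not be continuous.

To describe the limit, let $\Tan_j$ be the tangent space at $f_{\oplus,j}$, that is, the closure of $\{\nabla\chi:\chi\in C_c^\infty(\RR^d)\}$ in $L^2(f_{\oplus,j};\RR^d)$. Let $\Pi$ be the orthogonal projection onto $\Tan_j^\perp$. For a field $A$ of symmetric matrices with eigenvalues in $[\alpha,\beta]$, put
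\begin{equation}
\label{eq: Q}
Q_A=A(\Pi A\Pi)\inv\Pi,
\end{equation}
the inverse being taken on $\Tan_j^\perp$. Thus $Q_Au=Az$, where $z$ is the unique element of $\Tan_j^\perp$ with $u-Az\in\Tan_j$, and $\|Q_A\|\le\beta/\alpha$. With $A_j=\nabla^2\phi_j$, which exists almost everywhere, define
\[
J_j=Q_{A_j}A_j,\qquad\Lambda_j=E(A_j-J_j).
\]
For $v\in\Tan_j$ we have $(A_j-J_j)v=A_j(v-z)\in\Tan_j$ for some $z\in\Tan_j^\perp$. Hence
\[
\langle v,(A_j-J_j)v\rangle_j=\langle v-z,A_j(v-z)\rangle_j\ge\alpha\langle v,v\rangle_j,
\]
and $\Lambda_j$ has a bounded inverse on $\Tan_j$. For $v_j\in\Tan_j$ and $v_k\in\Tan_k$, write $R=R_{jk}$ and $B=\nabla R$, and set
\begin{align}
\tilde v_k&=\{v_k\circ R+Q_B(Bv_j-v_k\circ R)\}\circ R\inv,\label{eq: vtilde}\\
\ell_{jk}(v_j,v_k)&=E\left(\langle J_jv_j,V_k\circ R\rangle_j\right)+E\left\{\langle V_j,(J_k\tilde v_k)\circ R\rangle_j\right\}.\label{eq: ell}
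\end{align}
This is a nonrandom bounded linear functional on $\Tan_j\times\Tan_k$. Since $V_j\in\Tan_j$, we may define the bounded, centred random variable
\begin{equation}
\label{eq: infl}
\mathcal I_{jk}=\langle V_j,V_k\circ R_{jk}\rangle_j-(\Sigma_\oplus)_{jk}+\ell_{jk}(\Lambda_j\inv V_j,\Lambda_k\inv V_k).
\end{equation}
Let $\mathcal I^{(i)}$ be the matrix with these entries for the $i$th subject.

\begin{theorem}
\label{thm: clt}
Suppose Assumptions~\ref{asm: bdd}--\ref{asm: reg} hold and $p$ is fixed. Then
\[
\hat\Sigma_\oplus-\Sigma_\oplus=\avg\mathcal I^{(i)}+o_p(n^{-1/2})+O_p(b_N).
\]
In particular, the error is $O_p(n^{-1/2}+b_N)$. If $n^{1/2}b_N\to0$, then $n^{1/2}(\hat\Sigma_\oplus-\Sigma_\oplus)$ converges in distribution to a centred Gaussian matrix with the same covariance structure as $\mathcal I^{(1)}$.
\end{theorem}

For $d=1$ the tangent space is all of $L^2(f_{\oplus,j})$, so $J_j=0$ and the last term of \eqref{eq: infl} disappears. It also disappears, for every $d$, when $\mkF_j$ and $\mkF_k$ are independent.

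\section{Illustration}
\label{sec: example}

The last term of \eqref{eq: infl} can matter even for uncorrelated components with equal means. Let $d=2$, let $f_\oplus$ be uniform on the centred disc of radius $1/2$, and put
\[
S(\theta)=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix},\qquad
\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
We identify matrices with linear vector fields. For $0<\kappa<1$ and $\theta$ uniform on $[0,2\pi)$, let $T_j=I+\kappa S(j\theta)$ and $\mkF_j=(T_j)_\#f_\oplus$ $(j=1,2)$. These are uniform densities on two random ellipses. Both means equal $f_\oplus$, and Assumptions~\ref{asm: bdd} and~\ref{asm: reg} hold with $R_{12}=\id$. Since $\langle S(a),S(b)\rangle=\cos(a-b)/8$, we have $\langle V_1,V_2\rangle=\kappa^2\cos\theta/8$ and $(\Sigma_\oplus)_{12}=0$.

Symmetric matrices lie in the tangent space, and $\Omega$ is orthogonal to it. The identities $S(a)S(b)=\cos(b-a)I+\sin(b-a)\Omega$ and $S(a)\Omega=S(a+\pi/2)$ give
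\[
J_jS(a)=\kappa\sin(a-j\theta)\{\Omega+\kappa S(j\theta+\pi/2)\}.
\]
Averaging over $\theta$ yields $\Lambda_jS(a)=(1-\kappa^2/2)S(a)$ and $\ell_{12}\{S(a),S(b)\}=-\kappa^3\cos a/16$. Therefore
\[
\mathcal I_{12}=\frac{2(1-\kappa^2)}{2-\kappa^2}\,\langle V_1,V_2\rangle .
\]
A standard error that treats the means as known, which is correct on the line, is too large here by the factor $(2-\kappa^2)/\{2(1-\kappa^2)\}$. This factor diverges as $\kappa\to1$.

\section{Discussion}
\label{sec: discussion}

On multivariate domains, the sample Wasserstein covariance converges under boundedness alone, at a rate whose exponent does not deteriorate with the dimension. Inference at the parametric rate needs further assumptions, and by Theorem~\ref{thm: lower} no bias correction or regularization of the estimator can remove this need.

Several questions remain open. For $d=2$ our bounds differ by a power of $\log n$. We do not claim that the exponent of $b_N$ in Theorem~\ref{thm: upper} is optimal. The densities used for Theorem~\ref{thm: lower} have disconnected and highly folded supports, and we do not know the minimax rate for densities that are also bounded from below on convex supports.

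Finally, our results concern \eqref{eq: wcov}, in which displacement fields are aligned by composition with the optimal map between the means. For $d\ge2$ this differs in general from Levi-Civita parallel transport (Ambrosio \& Gigli, 2008; Saidi et al., 2026), which would lead to a different covariance. Moreover, a composition of optimal maps need not be optimal, and we do not assert that $\Sigma_\oplus$ is positive semidefinite when $p\ge3$ and $d\ge2$.

\appendix
\section{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\subsection{Auxiliary Results}

We describe couplings by auxiliary random vectors, constructed conditionally on the data and placed on one probability space by gluing. Integration over these vectors is denoted by $E_c$, and the corresponding $L^2$ norm by $\|\cdot\|_c$. A bar denotes an average over $i$, and $W_1$ is the Wasserstein distance of order one. When one component is considered we drop the index $j$ and write $\rho=f_\oplus$, $\hat\rho=\hat f_\oplus$ and $\hat b^2=n\inv\sum_id_W^2(\hat f_i,f_i)$.

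A dual pair for $f,f'\in\DT$ consists of convex $1$-Lipschitz functions $\phi,\psi$ on $\RR^d$ such that
\[
D(x,y)=\phi(x)+\psi(y)-x\cdot y
\]
is nonnegative whenever $x\in\BB$ or $y\in\BB$, and vanishes almost surely under the optimal coupling. Then $\nabla\phi$ and $\nabla\psi$ are the optimal maps in the two directions. Define $\phi^*(y)=\sup_{x\in\BB}\{x\cdot y-\phi(x)\}$ for $y\in\RR^d$. If $\phi_0$ solves the Kantorovich dual problem of minimizing $\int\phi_0\dd f+\int\phi_0^*\dd f'$, then $\phi=\phi_0^{**}$ and $\psi=\phi^*$ form a dual pair.

\begin{lemma}
\label{lem: pot}
Under Assumption~\ref{asm: bdd} there is a dual pair $(\phi,\psi)$ for $(\rho,\mkF)$, depending measurably on $\mkF$, such that $E(\phi)\le q$ on $\RR^d$, with equality $\rho$-almost everywhere.
\end{lemma}
\begin{proof}
By Proposition 1.1 and equation (1) of Carlier et al.\ (2024), there are uniformly bounded Lipschitz functions $\phi_0$ on $\BB$, depending measurably on $\mkF$, that almost surely solve the dual problem for $(\rho,\mkF)$ and satisfy $E(\phi_0)=q$. Take $\phi=\phi_0^{**}$. Then $\phi\le\phi_0$ on $\BB$, with equality $\rho$-almost everywhere by optimality. The inequality $E(\phi)\le q$ extends from $\BB$ to $\RR^d$, because
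\[
q(x)-\phi(x)=\inf_{y\in\BB}\{q(x-y)-q(y)+\phi_0^*(y)\}
\]
does not increase when $x$ is replaced by its projection onto $\BB$.
\end{proof}

With $e_1,\ldots,e_d$ the coordinate vectors, put
\[
\omega_\phi(x,s)=\sum_{a=1}^d\{\phi(x+2d^{1/2}se_a)+\phi(x-2d^{1/2}se_a)-2\phi(x)\}.
\]
This is linear in $\phi$, and nondecreasing in $s\ge0$ when $\phi$ is convex. Coercivity inequalities like part (iii) of the next lemma are known from work of M\'erigot; see Han \& Zhu (2026), and also Cazelles et al.\ (2026) and Ford (2026). We need the pointwise form (i) because it can be averaged over subjects.

\begin{lemma}
\label{lem: coerc}
For a dual pair the following hold, and likewise with the roles of $(\phi,x)$ and $(\psi,y)$ exchanged.
\begin{itemize}
\item[(i)] If $\phi$ is differentiable at $x$, $y\in\BB$ and $|x'-x|\le s$, then $s|y-\nabla\phi(x)|\le D(x',y)+\omega_\phi(x,s)$.
\item[(ii)] For all $s\ge0$, $\int_\BB\omega_\phi(x,s)\dd x\le Cs^2$, where $C$ depends only on $d$.
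\item[(iii)] If $X$ has a density in $\DT_M$ and $Y\in\BB$, then $E_c|Y-\nabla\phi(X)|\le C\{E_cD(X,Y)\}^{1/2}$, where $C$ depends only on $d$ and $M$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $u\mapsto\phi(x+u)-\phi(x)-u\cdot\nabla\phi(x)$ is convex and nonnegative. The ball $|u|\le2s$ lies in the convex hull of the points $\pm2d^{1/2}se_a$, so on this ball the function is at most $\omega_\phi(x,s)$. Using this bound at $u=x'+v-x$ and nonnegativity at $u=x'-x$, we obtain for $|v|\le s$ that
\[
0\le D(x'+v,y)=D(x',y)+\phi(x'+v)-\phi(x')-v\cdot y\le D(x',y)+\omega_\phi(x,s)-v\cdot\{y-\nabla\phi(x)\}.
\]
Optimizing over $v$ proves (i). The second difference with step $h$ of a convex $1$-Lipschitz function on the line has integral at most $2h^2$, and (ii) follows by Fubini's theorem. For (iii), take $x'=x$ in (i), integrate using (ii), and optimize over $s$.
\end{proof}

\begin{lemma}
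\label{lem: emp}
Let $\phi_1,\ldots,\phi_n$ be independent copies of a random convex function $\phi$ that is $L$-Lipschitz on the ball with centre $x$ and radius $r_0\le\infty$. Put $g=\bar\phi-E(\phi)$ and
\[
\zeta(x)=\sup_{0<|x'-x|<r_0}|g(x')-g(x)|/|x'-x| .
\]
Then $\pr\{n^{1/2}\zeta(x)>CL(1+s)\}\le\exp(-s^2)$ for $s\ge0$, where $C$ depends only on $d$.
\end{lemma}
\begin{proof}
Take $L=1$. The quotients $\{\phi(x+re)-\phi(x)\}/r$, indexed by $0<r<r_0$ and unit vectors $e$, are bounded by one, continuous and nondecreasing in $r$, and $1$-Lipschitz in $e$. For fixed $e$, cutting the range of $r$ whenever the expectation increases by $\varepsilon^2$ gives $O(\varepsilon^{-2})$ brackets of $L^2$ size $O(\varepsilon)$. Combining these with an $\varepsilon$-net of the sphere gives bracketing numbers $O(\varepsilon^{-d-1})$. The bracketing maximal inequality (van der Vaart \& Wellner, 1996, Theorem 2.14.2) yields $E\{n^{1/2}\zeta(x)\}\le C$. The tail bound follows from the bounded differences inequality.
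\end{proof}

Let $\hat X\sim\hat\rho$ and $\hat Y_i=\hat X+\hat V_i(\hat X)$. Suppose $X_1',\ldots,X_n'$ have a common compactly supported distribution $\rho'$. The definition of $\hat\rho$ gives $\sum_iE_c|\hat X-\hat Y_i|^2\le\sum_iE_c|X_i'-\hat Y_i|^2$, that is, $\int q\dd(\hat\rho-\rho')\le n\inv\sum_iE_c\{\hat Y_i\cdot(\hat X-X_i')\}$. Hence, for convex functions $\phi_i'$ that are differentiable $\rho'$-almost everywhere,
\begin{multline}
\label{eq: basic}
\avg E_c\{\phi_i'(\hat X)-\phi_i'(X_i')-\nabla\phi_i'(X_i')\cdot(\hat X-X_i')\}\\
\le\int(\bar\phi'-q)\dd(\hat\rho-\rho')+\avg\|\hat Y_i-\nabla\phi_i'(X_i')\|_c\,\|\hat X-X_i'\|_c .
\end{multline}

\subsection{Proofs of Theorem~\ref{thm: upper} and Corollary~\ref{cor: kernel}}

In this subsection constants depend only on $d$ and $M$.

\medskip\noindent\emph{Step 1: the average duality gap.}
Consider one component. Let $(\phi_i,\psi_i)$ be the dual pair of Lemma~\ref{lem: pot} for $f_i$, with gap function $D_i$, and let $g$ and $\zeta$ be as in Lemma~\ref{lem: emp} with $r_0=\infty$. Let $Y_i\sim f_i$ be optimally coupled with $\hat Y_i$, and put $X_i'=\nabla\psi_i(Y_i)\sim\rho$. With $\rho'=\rho$ and $\phi_i'=\phi_i$, the left side of \eqref{eq: basic} is
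\[
G=\avg E_cD_i(\hat X,Y_i).
\]
Lemma~\ref{lem: coerc}(iii), applied to $\psi_i$, gives
\begin{equation}
\label{eq: W1}
W_1(\hat\rho,\rho)\le\avg E_c|\hat X-X_i'|\le CG^{1/2}.
\end{equation}
As $|\hat X-X_i'|\le2$, the last term of \eqref{eq: basic} is at most $C\hat bG^{1/4}\le G/4+C\hat b^{4/3}$. By Lemma~\ref{lem: pot}, followed by Lemma~\ref{lem: coerc}(i) for $\psi_i$ with $s=2\zeta(X_i')$,
\[
\int(\bar\phi-q)\dd(\hat\rho-\rho)\le\int g\dd(\hat\rho-\rho)\le\avg E_c\{\zeta(X_i')|\hat X-X_i'|\}\le\frac{G+G'}2,
\]
where
\[
G'=\avg\int\omega_{\psi_i}[y,2\zeta\{\nabla\psi_i(y)\}]f_i(y)\dd y .
\]
The function $\zeta$ exceeds its version computed without subject $i$ by at most $2/n$. By Lemma~\ref{lem: emp}, conditionally on $f_i$ and for each fixed $y$, the variable $2\zeta\{\nabla\psi_i(y)\}$ is therefore stochastically smaller than $n^{-1/2}\Xi$, where the distribution of $\Xi$ depends only on $d$ and $E(\Xi^2)<\infty$. Monotonicity of $\omega_{\psi_i}(y,\cdot)$ and Lemma~\ref{lem: coerc}(ii) now give $E(G')\le C/n$. Substituting into \eqref{eq: basic}, we obtain
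\begin{equation}
\label{eq: G}
E(G)\le C(n\inv+b_N^{4/3}).
\end{equation}

\medskip\noindent\emph{Step 2: the displacement fields.}
The individual maps $T_i$ may be discontinuous, but on average they behave like Lipschitz maps. Indeed, by Lemma~\ref{lem: pot}, for $\rho$-almost every $x$ and all $s$,
\[
\avg\omega_{\phi_i}(x,s)\le\omega_q(x,s)+\omega_g(x,s)\le Cs\{s+\zeta(x)\}.
\]
Let $X\sim\rho$ be coupled with $\hat X$ in any way. Lemma~\ref{lem: coerc}(i) with $s=|\hat X-X|+\tau$, where $\tau>0$, gives
\[
\avg|Y_i-T_i(X)|\le\frac1{n\tau}\sum_{i=1}^nD_i(\hat X,Y_i)+C\{|\hat X-X|+\tau+\zeta(X)\}.
\]
Integrating and optimizing over $\tau$, we find
\begin{equation}
\label{eq: fields}
\avg E_c|\hat V_i(\hat X)-V_i(X)|\le C\Big(\hat b+G^{1/2}+E_c|\hat X-X|+\int\zeta\dd\rho\Big).
\end{equation}

\medskip\noindent\emph{Step 3: the map between the means.}
Put $a_j=W_1(\hat\rho_j,\rho_j)$. Take $\hat X_j\sim\hat\rho_j$ and $X_j\sim\rho_j$ with $E_c|\hat X_j-X_j|=a_j$, and set $\hat X_k=\hat R_{jk}(\hat X_j)$ and $X_k=R_{jk}(X_j)$. For measures on $\BB$, let $\mathcal C(\cdot,\cdot)$ be the maximum of $E_c(X\cdot Y)$ over couplings. It is $1$-Lipschitz with respect to $W_1$ in each argument. A dual pair for $(\rho_j,\rho_k)$ therefore satisfies
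\[
E_cD(X_j,\hat X_k)\le\{\mathcal C(\rho_j,\rho_k)+a_k\}-\{\mathcal C(\hat\rho_j,\hat\rho_k)-a_j\}\le2(a_j+a_k).
\]
Since $\rho_j\in\DT_M$, Lemma~\ref{lem: coerc}(iii) and \eqref{eq: W1} give
\begin{equation}
\label{eq: plan}
E_c|\hat X_j-X_j|+E_c|\hat X_k-X_k|\le C(G_j+G_k)^{1/4}.
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
We have $(\hat\Sigma_\oplus)_{jk}=n\inv\sum_iE_c\{\hat V_{ij}(\hat X_j)\cdot\hat V_{ik}(\hat X_k)\}$. The quantity
\begin{equation}
\label{eq: oracle}
\tilde\Sigma_{jk}=\avg E_c\{V_{ij}(X_j)\cdot V_{ik}(X_k)\}=\avg\langle V_{ij},V_{ik}\circ R_{jk}\rangle_j
\end{equation}
has mean $(\Sigma_\oplus)_{jk}$ and variance at most $16/n$. All displacement fields are bounded by $2$, so $|(\hat\Sigma_\oplus)_{jk}-\tilde\Sigma_{jk}|$ is at most twice the sum of the left sides of \eqref{eq: fields} for the two components. Lemma~\ref{lem: emp} gives $E\{(\int\zeta\dd\rho)^2\}\le C/n$, and the first claim follows from \eqref{eq: G} and \eqref{eq: plan}. For $j=k$, use \eqref{eq: W1} in place of \eqref{eq: plan}.

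For the corollary, the error at any $(y,z)$ is a convex combination of the errors at four grid points, plus an interpolation error of order $p\inv$. Take expectations of squares and integrate. \qed

\subsection{Proof of Theorem~\ref{thm: lower}}

We work in the centred ball $\BB'$ of radius $\varrho=30d^{1/2}$; rescaling to $\BB$ changes only constants. The constants $c$ and $C$, and those implied by $\asymp$, depend only on $d$. In particular they do not depend on a constant $C_0\ge10$ that is fixed in Step~2. Put $\Gamma=1$ if $d\ge3$ and $\Gamma=(\log n)^2$ if $d=2$, and define
\[
\eta=\frac1{\lceil C_0\Gamma\rceil},\qquad\tau=\frac{\eta^2}{2000\varrho},\qquad\delta=\frac{\tau}{4n^{1/2}},\qquad m=\lceil\delta\inv\eta^{-d}\rceil .
\]
Let $L$ be the largest integer for which $\lambda=2^{(d-1)L}$ satisfies $\lambda^2\le m\eta$, and put $r=2^{-L}$. For large $n$,
\begin{equation}
\label{eq: par}
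1\le L\le\log n,\qquad r\le\eta/20,\qquad mr^d\ge1,\qquad\lambda/m\asymp n^{-1/4}\eta^{(d+3)/2},
\end{equation}
and $\lambda\eta\to\infty$. The third relation holds because $r^{-d}\le\lambda^2$.

\medskip\noindent\emph{Step 1: a channel without shortcuts.}
For $l=1,\ldots,L$ put $g_l=3r+\Gamma^{-1/2}2^{-dl/2}$. Define $0=a_0<\cdots<a_{2^L-1}=a_*$ by requiring $a_i-a_{i-1}=g_l$ when $i$ is an odd multiple of $2^{L-l}$. Then
\[
a_*=3(1-r)+\tfrac12\Gamma^{-1/2}\sum_{l=1}^L2^{l(1-d/2)}\in[3/2,5].
\]
It is this bound that requires the factor $\Gamma$ when $d=2$. Let $z_0=(10,10,0,\ldots,0)$. Enumerate the grid $z_0+\{a_0,\ldots,a_*\}^d$ as $z_0,\ldots,z_K$, with $K=2^{dL}-1$, following the discrete $d$-dimensional Hilbert curve on the index set $\{0,\ldots,2^L-1\}^d$ (Butz, 1969). We use three properties of this order: consecutive nodes are grid neighbours, the nodes of each dyadic subcube are consecutive, and $z_K=z_0+a_*e_1$.

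Say that two distinct nodes separate at level $l$ if they belong to the same dyadic subcube of generation $l-1$, but not of generation $l$. In that case
\begin{equation}
\label{eq: sep}
|i-j|<2^{d(L-l+1)},\qquad|z_i-z_j|_\infty\ge g_l .
\end{equation}
Fewer than $2^{dl}$ edges of the polygon $z_0,\ldots,z_K$ join nodes that separate at level $l$, and these edges have length $g_l$. The length of the polygon thus lies between $3rK$ and $3rK+\sum_l2^{dl/2}$, and so is of order $\lambda$.

Put $O_i=z_i+[-r,r]^d$ and $B_i=[z_{i-1},z_i]+[-r,r]^d$. The channel is $\mathcal T=\bigcup_iB_i$. Define $h$ on $\mathcal T$ to equal $i/K$ on $O_i$, and to be affine in the direction of the edge on the part of $B_i$ between $O_{i-1}$ and $O_i$. We claim that, for $x,y\in\mathcal T$,
\begin{equation}
\label{eq: whitney}
|h(x)-h(y)|\le C\left(|x-y|/\lambda+\Gamma|x-y|^2\right).
\end{equation}

Within one box, $h$ has slope at most $1/(Kr)\le2/\lambda$. Consecutive boxes $B_i$ and $B_{i+1}$ meet in $O_i$. If $x\in B_i$ and $y\in B_{i+1}$, then both points are within $|x-y|$ of $O_i$, so $|h(x)-h(y)|\le4|x-y|/\lambda$. In the remaining case the two edges have no common node. The distance in $|\cdot|_\infty$ between two edges of a product grid is attained at endpoints, say $z_i$ and $z_j$, and these separate at some level $l$. By \eqref{eq: sep},
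\[
|x-y|\ge g_l-2r\ge\Gamma^{-1/2}2^{-dl/2},\qquad|h(x)-h(y)|\le(|i-j|+2)/K\le C2^{-dl}.
\]
This shows that such boxes are disjoint, so that $h$ is well defined, and it proves \eqref{eq: whitney}.

\medskip\noindent\emph{Step 2: the two means.}
Points written with two coordinates have their other coordinates equal to zero. Let $P_0$ be the segment from $(1,1)$ to $z_0$, let $P_1$ be the segment from $z_K$ to $(1,-1)$, and let $P_2$ be the polygon through $(-1,-1)$, $(-2,0)$ and $(-1,1)$. These paths are at distance at least one from each other.

A block is the uniform distribution on an axis-parallel cube of side $\eta/10$. We place four corner blocks at $(\pm1,\pm1)$. We also place a linking block at each point of $P_0\cup P_1\cup P_2$ whose second coordinate is an odd multiple of $\eta/2$. There are $O(1/\eta)$ blocks, and they are disjoint from each other and from $\mathcal T$. Because $1/\eta$ is an integer, the first two coordinates of the centre of a linking block differ from $\pm1$ by at least $\eta/3$. Hence
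\begin{equation}
\label{eq: avoid}
|x_1\pm1|\ge\eta/4,\qquad|x_2\pm1|\ge\eta/4\qquad\text{on $\mathcal T$ and on all linking blocks.}
\end{equation}
A cell is the uniform distribution on a translate of $[-r,r]^d$. We place $m$ cells with centres equally spaced in arc length along the polygon from $z_0$ to $z_K$.

Arrange these distributions in two chains. The first consists of the corner block at $(1,1)$, the linking blocks of $P_0$, the cells, the linking blocks of $P_1$, and the corner block at $(1,-1)$. The second consists of the corner block at $(-1,-1)$, the linking blocks of $P_2$, and the corner block at $(-1,1)$. Let $\rho_+$ be the equally weighted mixture of all members except the last of each chain. Let $\rho_-$ be the equally weighted mixture of all members except the first of each chain. The common weight is $\varepsilon\asymp1/m$. The two mixtures differ only in their corner blocks, and $\rho_\pm$ contains those at the points $(s_1,s_2)$ with $s_2=\pm s_1$.

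A cube of side $2r$ meets at most two edges of the polygon, and so contains at most $C(rm/\lambda+1)\le Cmr^d$ cell centres. Therefore
\begin{equation}
\label{eq: dens}
\rho_\pm\le C\ \text{ on }\mathcal T,\qquad\rho_\pm\le C\varepsilon\eta^{-d}\le C\delta\ \text{ on the blocks.}
\end{equation}
Transporting each member of a chain to its successor shows that
\begin{equation}
\label{eq: cheap}
d_W^2(\rho_+,\rho_-)\le C\varepsilon\{\eta\inv\eta^2+m(\lambda/m)^2\}\le C\varepsilon\eta .
\end{equation}

Extend $h$ by setting it equal to one on the blocks centred on $P_1$, including the corner block at $(1,-1)$, and to zero on all other blocks. Then \eqref{eq: whitney} remains true on the union of $\mathcal T$ and the blocks. To see this, note that blocks with different values of $h$ are at least $1/2$ apart, and that the blocks of the second chain are at least that far from $\mathcal T$. If $x$ lies in a block centred on $P_0$, then $|x-z_0|\le C\dist(x,\mathcal T)$, since $\mathcal T\subset\{x_2\ge10-r\}$. Thus $h(x)=h(z_0)$ and $|z_0-y|\le C|x-y|$ for $y\in\mathcal T$, and \eqref{eq: whitney} for $(z_0,y)$ implies it for $(x,y)$. The same argument applies to $P_1$ and $z_K$.

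Let $X\sim\rho_-$ and $Y\sim\rho_+$ be optimally coupled. By \eqref{eq: whitney} and \eqref{eq: cheap},
\[
\varepsilon=E_c\{h(X)-h(Y)\}\le CE_c|X-Y|/\lambda+C\Gamma\varepsilon\eta .
\]
Fix $C_0$ so large that the last term is at most $\varepsilon/2$. Then $E_c|X-Y|\ge c\varepsilon\lambda$. The blocks have total mass $O(\varepsilon/\eta)=o(\varepsilon\lambda)$, so for large $n$
\begin{equation}
\label{eq: slide}
E_c\left\{|X-Y|\,1(X\in\mathcal T,\ Y\in\mathcal T)\right\}\ge c\lambda/m .
\end{equation}

\medskip\noindent\emph{Step 3: a random warp that detects the shift.}
Fix a smooth function $\chi\ge0$ that equals one on $z_0+[-1,6]^d$ and vanishes outside $z_0+[-2,7]^d$. Let $a$ be uniform on $\{1,\ldots,d\}$. Given $a$, let $s$ be uniform on $[z_{0a}-3,z_{0a}+11]$. Put
\[
w(x)=c_0\,\chi(x)\left\{|x_a-s|-E\left(|x_a-s|\;\middle|\;a\right)\right\}.
\]
Then $E(w)=0$, and $w$ is supported in $\{x_1\ge8,\ x_2\ge8\}$. The function $\chi(x)|x_a-s|$ is the maximum of two functions with bounded Hessians, and the conditional expectation is a quadratic polynomial on the support of $\chi$. We can therefore fix $c_0>0$, depending only on $d$, such that $w+q/2$ is convex and $|\nabla w|\le1$. For $x,y\in\mathcal T$, with $\pi_a=|x_a-y_a|/14\le1/2$,
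\begin{equation}
\label{eq: detect}
E\{|\nabla w(x)-\nabla w(y)|^2\}=\frac{4c_0^2}d\sum_{a=1}^d\pi_a(1-\pi_a)\ge c|x-y| .
\end{equation}

\medskip\noindent\emph{Step 4: two hypotheses with means $\rho_+$ and $\rho_-$.}
This step is a randomized form of the familiar instability of optimal transport between two orthogonal pairs of points; compare Carlier et al.\ (2024, Fig.~1). Let $\iota$ be uniform on $\{1,2\}$ and put $\iota'=3-\iota$. Let $\xi$ take the values $\tau$ and $-\tau$, with $E(\xi)=\pm\delta$ under hypothesis $H_\pm$. The variables $\iota$, $\xi$ and $w$ are independent.

Define $U$ by $U(0)=U'(0)=0$ and $U''=1_{[-2,2]}$, and put
\[
\Phi_\iota(x)=q(x)+(1-\delta)\{U(x_\iota)-U(x_{\iota'})\}.
\]
Then $\Phi_1+\Phi_2=2q$. The Hessian of $\Phi_\iota$ is diagonal and positive, its $\iota$th entry is at least one, and its determinant is at least $\delta$. Consider the sets
\[
S_{\pm1}=\{x:|x_\iota\mp1|\le\eta/20\},\qquad S_0=\{x:|x_\iota-1|\ge\eta/4,\ |x_\iota+1|\ge\eta/4\},
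\]
which are at distance at least $\eta/5$ from each other. By \eqref{eq: avoid}, $S_0$ contains $\mathcal T$ and the linking blocks. The corner block at $(s_1,s_2)$ lies in $S_{s_\iota}$. For $\sigma\in\{-1,0,1\}$ let
\[
\Delta_\sigma(x)=\inf_{x'\in S_\sigma}\{\Phi_\iota(x)-\Phi_\iota(x')-\nabla\Phi_\iota(x')\cdot(x-x')\}.
\]
This vanishes on $S_\sigma$ and is at least $\dist(x,S_\sigma)^2/2$ everywhere. The function $\Phi_\iota-\Delta_\sigma$ is convex, being a supremum of affine functions. On $\BB'$ define
\begin{equation}
\label{eq: phipm}
\phi_\pm(x)=\Phi_\iota(x)+w(x)+\max_{\sigma\in\{-1,0,1\}}\{\sigma(\xi\mp\delta)x_{\iota'}-\Delta_\sigma(x)\}.
\end{equation}

Write $\tau'=\eta^2/1000$, so that $|(\xi\mp\delta)x_{\iota'}|\le\tau'$ on $\BB'$. If $\Delta_\sigma(x)\ge\tau'$ for all $\sigma$, the maximum in \eqref{eq: phipm} is nonpositive. Otherwise $\Delta_\sigma(x)<\tau'$ for some $\sigma$. Then $x$ is within $\eta/10$ of $S_\sigma$, so the other two functions $\Delta$ are at least $\eta^2/200=5\tau'$ at $x$. The maximum is thus attained at this $\sigma$ for both values of $\xi$, and its expectation over $\xi$ under $H_\pm$ is $-\Delta_\sigma(x)$. It follows that, under $H_\pm$,
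\begin{equation}
\label{eq: cert}
E(\phi_\pm)\le q\ \text{ on }\BB',\qquad E(\phi_\pm)=q\ \text{ on the support of }\rho_\pm,
\end{equation}
and that, almost everywhere on $S_\sigma\cap\BB'$,
\begin{equation}
\label{eq: grad}
\nabla\phi_\pm=\nabla\Phi_\iota+\nabla w+\sigma(\xi\mp\delta)e_{\iota'} .
\end{equation}
Off the support of $w$, $\phi_\pm$ is a maximum of convex functions. On $\{x_1>7,\ x_2>7\}$ it equals $q+w$ plus an affine function. It is therefore locally convex, and hence convex, on $\BB'$.

Under $H_\pm$ set
\[
\mkF_1=(\nabla\phi_\pm)_\#\rho_\pm,\qquad\mkF_2=(\id+\nabla w)_\#\rho_+ .
\]
These measures are supported in $\BB'$. Both maps are gradients of convex functions, with Jacobian determinant at least $2^{-d}$ almost everywhere on $\mathcal T$ and at least $c\delta$ almost everywhere on the blocks. The gradient of a convex function is injective on the set where the Hessian exists and is nonsingular. By \eqref{eq: dens} and the change of variables formula (Ambrosio et al., 2008, Lemma 5.5.3), $\mkF_1$ and $\mkF_2$ have densities bounded by a constant that depends only on $d$. This determines $M_0$.

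For any probability measure $\nu$ on $\BB'$, Kantorovich duality gives
\[
d_W^2(\nu,\mkF_1)-d_W^2(\rho_\pm,\mkF_1)\ge2\int(q-\phi_\pm)\dd(\nu-\rho_\pm).
\]
By \eqref{eq: cert}, the right side has nonnegative expectation under $H_\pm$. So $f_{\oplus,1}=\rho_\pm$ under $H_\pm$. In the same way, $f_{\oplus,2}=\rho_+$ under both hypotheses.

\medskip\noindent\emph{Step 5: the hypotheses are close and the covariances are not.}
By \eqref{eq: grad}, the images of $\mathcal T$ and of the linking blocks under $\nabla\phi_\pm$ do not depend on the sign. On a corner block, $\nabla\Phi_\iota$ multiplies $x_\iota$ by $2-\delta$ and $x_{\iota'}$ by $\delta$. Under $H_\pm$ the corners that are present satisfy $s_{\iota'}=\pm s_\iota$. Their images are thus boxes of a fixed shape, whose centres have $\iota$th and $\iota'$th coordinates
\[
(2-\delta)s_\iota,\qquad\pm\delta s_\iota+s_\iota(\xi\mp\delta)=s_\iota\xi\qquad(s_\iota=-1,1).
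\]
Hence $(\mkF_1,\mkF_2)$ is the same function of $(\iota,\xi,w)$ under both hypotheses. The Kullback--Leibler divergence between the two distributions of the sample is then at most that for $n$ copies of $\xi$, which is at most $3n(\delta/\tau)^2=3/16$. By Pinsker's inequality, the total variation distance is less than $1/2$.

Under either hypothesis, \eqref{eq: grad} gives $E(V_1\mid w)=\nabla w$, while $V_2=\nabla w$. With $(X,Y)$ as in \eqref{eq: slide}, the Wasserstein covariance equals $E\{E_c|\nabla w(Y)|^2\}$ under $H_+$, and $E[E_c\{\nabla w(X)\cdot\nabla w(Y)\}]$ under $H_-$. Since $w$ vanishes near the corner blocks, $E_c|\nabla w(X)|^2=E_c|\nabla w(Y)|^2$. The difference of the two covariances is therefore
\[
\tfrac12E\left\{E_c|\nabla w(X)-\nabla w(Y)|^2\right\}\ge c\lambda/m\asymp n^{-1/4}\eta^{(d+3)/2},
\]
by \eqref{eq: detect}, \eqref{eq: slide} and \eqref{eq: par}. With $C_0$ fixed, this is of order $r_n$. Le Cam's two-point argument (Tsybakov, 2009, Chapter 2) proves the theorem.

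Finally, $\var(\xi)=\tau^2-\delta^2$ under both hypotheses, and the corner blocks are reflections of one another. So \eqref{eq: grad} shows that $\var_\oplus(\mkF_1)$ is the same under $H_+$ and $H_-$, as is the distribution of $\mkF_2$. Both variances are positive by \eqref{eq: detect}. This justifies the remark after the theorem. \qed

\subsection{Proof of Theorem~\ref{thm: clt}}

In this subsection constants depend only on $d$, $\alpha$ and $\beta$, and $\|\cdot\|$ is the norm of $L^2(\rho;\RR^d)$. We first linearize an optimal coupling with respect to both marginals. For smooth densities this is usually done through the Monge--Amp\`ere equation (Loeper, 2005). Here it follows from a stability argument of the kind used by Manole et al.\ (2024).

Let $\rho\in\DT$, let $\phi$ be regular with $T=\nabla\phi$ and $A=\nabla^2\phi$, and let $u,v\in L^2(\rho;\RR^d)$. Put $y=u+Q_A(Av-u)$. By \eqref{eq: Q}, $y-Av\in\Tan$, and $y-u=Az$ for some $z\in\Tan^\perp$. For $\chi\in C_c^\infty(\RR^d)$ and $0<t\le1$, define
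\[
e(t,\chi)=t\inv\|\nabla(\phi+t\chi)\circ(\id+tv)-T-ty\|+t\inv d_W\{(T+ty)_\#\rho,(T+tu)_\#\rho\}.
\]
It is bounded by $C(\|u\|+\|v\|)+\sup|\nabla\chi|$.

\begin{lemma}
\label{lem: lin}
(i) As $t\to0$, $e(t,\chi)\to\|\nabla\chi-(y-Av)\|$.

(ii) There is a function $e(t)\le C(\|u\|+\|v\|)$, tending to zero as $t\to0$, such that for any $X\sim\rho$ and any optimally coupled square-integrable pair $(X',Y')$,
\[
\|Y'-T(X)-ty(X)\|_c\le C\|X'-X-tv(X)\|_c+Cd_W\{\law(Y'),(T+tu)_\#\rho\}+te(t).
\]
\end{lemma}
\begin{proof}
(i) The map $T$ is Lipschitz and $\rho$ is absolutely continuous. By Rademacher's theorem and dominated convergence,
\begin{equation}
\label{eq: rade}
\|T\circ(\id+tv')-T-tAv'\|=o(t)\qquad\text{for every }v'\in L^2(\rho;\RR^d).
\end{equation}
So the first term of $e(t,\chi)$ has the stated limit.

For the second term, $z\in\Tan^\perp$ means that $\rho z$ has zero distributional divergence. The superposition principle (Ambrosio et al., 2008, Theorem 8.2.1) then provides a random absolutely continuous path with $X_s\sim\rho$ for all $s\in[0,1]$ and $\dd X_s/\dd s=z(X_s)$ for almost all $s$. Thus $\|X_s-X_0\|_c\le s\|z\|$. Approximating by Lipschitz fields, we get $\|v'(X_s)-v'(X_0)\|_c\to0$ as $s\to0$ for every $v'\in L^2(\rho;\RR^d)$. Taking $v'=z$ gives $\|X_t-X_0-tz(X_0)\|_c=o(t)$. Taking $v'=u$ and using \eqref{eq: rade} then gives
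\[
\|(T+tu)(X_t)-(T+tu+tAz)(X_0)\|_c=o(t).
\]
Hence the second term of $e(t,\chi)$ tends to zero.

(ii) Suppose the eigenvalues of $t\nabla^2\chi$ lie in $[-\alpha/2,\alpha/2]$, and put $\phi'=\phi+t\chi$. Let $a$ be the Wasserstein distance between the distributions of $Y'$ and $\nabla\phi'(X')$. Choose $X''$ with the distribution of $X'$ and $\|Y'-\nabla\phi'(X'')\|_c=a$. Optimality of $(X',Y')$ gives $E_c\{Y'\cdot(X'-X'')\}\ge0$. Strong convexity and $E_c\phi'(X')=E_c\phi'(X'')$ give
\[
\tfrac\alpha4\|X'-X''\|_c^2\le-E_c\{\nabla\phi'(X'')\cdot(X'-X'')\}\le a\|X'-X''\|_c .
\]
It follows that $\|Y'-\nabla\phi'(X')\|_c\le(1+8\beta/\alpha)a$. Put $a'=2\beta\|X'-X-tv(X)\|_c+te(t,\chi)$. The triangle inequality gives
\[
\|\nabla\phi'(X')-T(X)-ty(X)\|_c\le a',\qquad a\le a'+d_W\{\law(Y'),(T+tu)_\#\rho\}.
\]
This proves the inequality with $Ce(t,\chi)$ in place of $e(t)$. Fix a countable family of functions $\chi$ that contains zero and whose gradients are dense in $\Tan$. Let $e(t)$ be the infimum of $Ce(t,\chi)$ over the members that satisfy the eigenvalue condition. Then $e(t)\to0$ by (i), and $\chi=0$ gives the bound on $e(t)$.
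\end{proof}

From now on $t=n^{-1/2}$, and the potentials of Assumption~\ref{asm: reg} are normalized by $\phi(0)=0$, so that $E(\phi)=q$. They are uniformly Lipschitz on bounded sets, since $\nabla\phi$ is $\beta$-Lipschitz and maps some point of $\BB$ into $\BB$. For one component, put $Z_n=t\sum_iV_i\in\Tan$.

\begin{lemma}
\label{lem: mean}
If $v$ is the gradient of a fixed function in $C_c^\infty(\RR^d)$, then
\[
d_W\{\hat\rho,(\id+tv)_\#\rho\}\le Ct\|Z_n-\Lambda v\|+C\hat b+o_p(t).
\]
\end{lemma}
\begin{proof}
Fix a small $\gamma>0$. Choose $\chi_i\in C_c^\infty(\RR^d)$ as a fixed function of $\phi_i$ taking finitely many values, with $E\{\|\nabla\chi_i+(A_i-J_i)v\|^2\}\le\gamma^2$. By the law of large numbers,
\begin{equation}
\label{eq: chibar}
\|\nabla\bar\chi+\Lambda v\|\le\gamma+o_p(1).
\end{equation}
Put $\rho'=(\id+tv)_\#\rho$ and $\phi_i'=\phi_i+t\chi_i$. Apply Lemma~\ref{lem: lin}(i) to $\phi_i$ with $u=0$, so that $y=J_iv$. Then $d_W\{(\nabla\phi_i')_\#\rho',f_i\}\le te_i(t,\chi_i)$, and $n\inv\sum_ie_i(t,\chi_i)^2\le\gamma^2+o_p(1)$ by bounded convergence and the law of large numbers.

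Take $X_i'\sim\rho'$ such that $\nabla\phi_i'(X_i')$ and $\hat Y_i$ are optimally coupled, and put $s^2=n\inv\sum_i\|\hat X-X_i'\|_c^2$. Then $d_W(\hat\rho,\rho')\le s$. With $g=\bar\phi-q$, inequality \eqref{eq: basic} gives, for large $n$,
\begin{equation}
\label{eq: s}
\tfrac\alpha4s^2\le\int(g+t\bar\chi)\dd(\hat\rho-\rho')+\{\hat b+t\gamma+o_p(t)\}s .
\end{equation}

We now expand the integral. Let $\mathcal R(x',x)=g(x')-g(x)-\nabla g(x)\cdot(x'-x)$, and let $\vartheta(x)$ be the supremum of $|\mathcal R(x',x)|/|x'-x|^2$ over $0<|x'-x|\le2$. For almost every $x$, $\nabla\phi$ is almost surely differentiable at $x$. The function
\[
(r,e)\mapsto r^{-2}\{\phi(x+re)-\phi(x)-re\cdot\nabla\phi(x)\}
\]
then extends continuously to the product of $[0,2]$ and the unit sphere, is bounded by $\beta$, and has mean $1/2$. The law of large numbers for random continuous functions shows that $\vartheta(x)\to0$ almost surely. With $\zeta$ as in Lemma~\ref{lem: emp} for $r_0=3$, we also have $|\mathcal R(x',x)|\le2\zeta(x)|x'-x|$. Thus, for $|x'-x|\le2$,
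\[
|\mathcal R(x',x)|\le\gamma^2|x'-x|^2+\gamma^{-2}\zeta(x)^2\,1\{\vartheta(x)>\gamma^2\}.
\]
By Lemma~\ref{lem: emp}, $E\{n^2\zeta(x)^4\}\le C$ for $x\in\BB$. The Cauchy--Schwarz inequality and dominated convergence then show that the $\rho$-integral of the last term is $o_p(t^2)$.

Choose $X\sim\rho$ with $\|\hat X-X-tv(X)\|_c=d_W(\hat\rho,\rho')$. Expand $g+t\bar\chi$ around $X$, at both $\hat X$ and $X+tv(X)$. Since $\nabla g=tZ_n$, this gives
\[
\int(g+t\bar\chi)\dd(\hat\rho-\rho')\le t\|Z_n+\nabla\bar\chi\|s+C\{\gamma^2+o(1)\}(s^2+t^2\|v\|^2)+o_p(t^2).
\]
For small $\gamma$, combining this with \eqref{eq: chibar} and \eqref{eq: s} yields
\[
s\le Ct\|Z_n-\Lambda v\|+C\hat b+C\gamma t(1+\|v\|)+o_p(t).
\]
As $d_W(\hat\rho,\rho')\le s$ and $\gamma$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: clt}]
It suffices to treat the entry $(1,2)$, since the two components are allowed to coincide. Fix gradients $v_1$ and $v_2$ of functions in $C_c^\infty(\RR^d)$. Put $\tilde v_1=v_1$, define $\tilde v_2$ by \eqref{eq: vtilde}, and let
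\[
\Delta=\sum_{j=1}^2\left(t\|Z_{nj}-\Lambda_jv_j\|+\hat b_j\right).
\]
Take $\hat X_1\sim\hat\rho_1$ and $X_1\sim\rho_1$ such that $\hat X_1$ and $X_1+tv_1(X_1)$ are optimally coupled. Set $\hat X_2=\hat R_{12}(\hat X_1)$ and $X_2=R_{12}(X_1)$. Then
\[
\|\hat X_j-X_j-t\tilde v_j(X_j)\|_c\le C\Delta+o_p(t)\qquad(j=1,2).
\]
For $j=1$ this is Lemma~\ref{lem: mean}. For $j=2$ it follows from Lemma~\ref{lem: lin}(ii) with $T=R_{12}$, $u=v_2\circ R_{12}$ and $v=v_1$, together with Lemma~\ref{lem: mean} for the second component, because $(T+tu)_\#\rho_1=(\id+tv_2)_\#\rho_2$.

Next apply Lemma~\ref{lem: lin}(ii) with $T=T_{ij}$, $u=0$ and $v=\tilde v_j$. The resulting functions $e_{ij}(t)$ are identically distributed in $i$, bounded, and tend to zero. Hence $n\inv\sum_ie_{ij}(t)^2=o_p(1)$, and
\[
\Big\{\avg\|\hat V_{ij}(\hat X_j)-V_{ij}(X_j)-t(J_{ij}\tilde v_j-\tilde v_j)(X_j)\|_c^2\Big\}^{1/2}\le C\Delta+o_p(t).
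\]
Insert these expansions into \eqref{eq: est}, recalling that the displacement fields are bounded by $2$. The law of large numbers applies to the two terms of order $t$. The contributions of $-\tilde v_j$ vanish in the limit, because $E(V_1)=0$ and $E(V_2)=0$. With $\tilde\Sigma_{12}$ as in \eqref{eq: oracle}, we obtain
\[
|(\hat\Sigma_\oplus)_{12}-\tilde\Sigma_{12}-t\ell_{12}(v_1,v_2)|\le C\Delta+o_p(t).
\]
Since $\ell_{12}$ and $\Lambda_j\inv$ are bounded, it follows that
\begin{equation}
\label{eq: final}
|(\hat\Sigma_\oplus)_{12}-\tilde\Sigma_{12}-t\ell_{12}(\Lambda_1\inv Z_{n1},\Lambda_2\inv Z_{n2})|\le C\Delta+o_p(t).
\end{equation}
Neither the left side nor $C$ depends on $(v_1,v_2)$.

By the central limit theorem in Hilbert space, $(Z_{n1},Z_{n2})$ is tight in $\Tan_1\times\Tan_2$. The pairs $(\Lambda_1v_1,\Lambda_2v_2)$ are dense in this space. So for any $\gamma>0$ there is a finite set of pairs $(v_1,v_2)$ such that, for every $n$, one of them satisfies $\sum_j\|Z_{nj}-\Lambda_jv_j\|\le\gamma$ with probability at least $1-\gamma$. Applying \eqref{eq: final} to each pair in this set shows that its left side is $o_p(t)+O_p(b_N)$. By linearity of $\ell_{12}$, this is the stated expansion. The multivariate central limit theorem gives the remaining assertions.
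\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
\everypar{\hangindent=1.5em}

Agueh, M. \& Carlier, G. (2011). Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} \textbf{43}, 904--24.

Agueh, M. \& Carlier, G. (2017). Vers un th\'eor\`eme de la limite centrale dans l'espace de Wasserstein? \emph{C. R. Math.} \textbf{355}, 812--8.

Ambrosio, L. \& Gigli, N. (2008). Construction of the parallel transport in the Wasserstein space. \emph{Meth. Appl. Anal.} \textbf{15}, 1--30.

Ambrosio, L., Gigli, N. \& Savar\'e, G. (2008). \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Basel: Birkh\"auser.

arXiv:2612.35086 (2026). Minimax rates for Wasserstein barycenters and quantile covariance kernels: Three sampling regimes. Preprint.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. \emph{Commun. Pure Appl. Math.} \textbf{44}, 375--417.

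Butz, A. R. (1969). Convergence with Hilbert's space filling curve. \emph{J. Comp. Syst. Sci.} \textbf{3}, 128--46.

Carlier, G., Delalande, A. \& M\'erigot, Q. (2024). Quantitative stability of barycenters in the Wasserstein space. \emph{Prob. Theory Rel. Fields} \textbf{188}, 1257--86. Numbering as in arXiv:2209.10217.

Carlier, G., Eichinger, K. \& Kroshnin, A. (2021). Entropic-Wasserstein barycenters: PDE characterization, regularity, and CLT. \emph{SIAM J. Math. Anal.} \textbf{53}, 5880--914.

Cazelles, E., Pauwels, E. \& Portales, L. (2026). Statistical estimation of Monge transport maps via Brenier potentials. arXiv:2604.22366.

Chewi, S., Maunu, T., Rigollet, P. \& Stromme, A. J. (2020). Gradient descent algorithms for Bures--Wasserstein barycenters. \emph{Proc. Mach. Learn. Res.} \textbf{125}, 1276--304.

Dubey, P. \& M\"uller, H.-G. (2020). Functional models for time-varying random objects. \emph{J. R. Statist. Soc.} B \textbf{82}, 275--327.

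Ford, W. (2026). Quantitative stability, coercivity and uniqueness of optimal transport plans. arXiv:2609.35574.

Fournier, N. \& Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Prob. Theory Rel. Fields} \textbf{162}, 707--38.

Han, B.-X. \& Zhu, Z.-N. (2026). Two-mode stability for multi-marginal optimal transport maps. arXiv:2606.23037.

Kim, Y.-H. \& Pass, B. (2017). Wasserstein barycenters over Riemannian manifolds. \emph{Adv. Math.} \textbf{307}, 640--83.

Kroshnin, A., Spokoiny, V. \& Suvorikova, A. (2021). Statistical inference for Bures--Wasserstein barycenters. \emph{Ann. Appl. Prob.} \textbf{31}, 1264--98.

Le Gouic, T., Paris, Q., Rigollet, P. \& Stromme, A. J. (2023). Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. \emph{J. Eur. Math. Soc.} \textbf{25}, 2229--50.

Loeper, G. (2005). On the regularity of the polar factorization for time dependent maps. \emph{Calc. Var. Part. Diff. Eq.} \textbf{22}, 343--74.

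Manole, T., Balakrishnan, S., Niles-Weed, J. \& Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. \emph{Ann. Statist.} \textbf{52}, 966--98.

Panaretos, V. M. \& Zemel, Y. (2020). \emph{An Invitation to Statistics in Wasserstein Space}. Cham: Springer.

Peng, J., Stijven, F., Wang, L. \& Gilbert, P. B. (2026). Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096.

Petersen, A. \& M\"uller, H.-G. (2019). Wasserstein covariance for multiple random densities. \emph{Biometrika} \textbf{106}, 339--51.

Saidi, T. L., Mena, G., Wasserman, L. \& Gunsilius, F. (2026). Wasserstein parallel transport for predicting the dynamics of statistical systems. arXiv:2603.23736.

Soto, C., Wang, C., Huang, Y. \& Chen, X. (2026). Intrinsic Riemannian cross-covariance for manifold-valued random objects. arXiv:2606.10212.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. New York: Springer.

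van der Vaart, A. W. \& Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. New York: Springer.

Whitney, H. (1935). A function not constant on a connected set of critical points. \emph{Duke Math. J.} \textbf{1}, 514--7.

Zhou, H., Lin, Z. \& Yao, F. (2021). Intrinsic Wasserstein correlation analysis. arXiv:2105.15000.

\endgroup

\end{document}
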